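# Sharp order of accuracy of Lie–Trotter Nyström splittings for Langevin dynamics with Lipschitz forces of finite smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulle, Vilmart and Zygalakis gave conditions under which the Lie–Trotter splitting of Langevin dynamics samples the Gibbs measure with order $r$, assuming an infinitely smooth potential and an ergodic scheme. We determine how much smoothness is needed when the Hamiltonian part is solved by a Runge–Kutta–Nyström method. Suppose that the method satisfies their conditions for all smooth potentials. If the force is dissipative and globally Lipschitz, and the Hessian of the potential is bounded in $C^{s-2}$ with $s\ge2$, then the scheme is ergodic for small stepsizes $h$. Its bias on smooth observables of polynomial growth is $O(h^r+h^{2s-1-\varepsilon})$ for every $\varepsilon>0$. An order $r\ge3$ therefore requires only $s>(r+1)/2$, although the classical error term contains $r+1$ derivatives of the potential. The exponent $2s-1$ cannot be raised for any method of this class.

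**Key words.** Langevin dynamics, splitting method, invariant measure, low regularity, velocity averaging, order barrier.

**AMS subject classifications.** 65C30, 60H35, 37M25.

## 1 Introduction

The high order analysis of Langevin samplers rests on Taylor expansions and usually treats the potential as infinitely smooth. Potentials built from splines, cut-offs or piecewise polynomial penalties have only a few derivatives. We ask which order of accuracy survives in that case.

For $x=(q,p)\in\mathbb R^{2d}$ and fixed $\beta,\gamma>0$, consider
$$dq=p\,dt,\qquad dp=(F(q)-\gamma p)\,dt+\sqrt{2\gamma/\beta}\,dW,\qquad F=-\nabla V. \tag{1}$$
The Gibbs measure $\mu$ has density $\rho\propto e^{-\beta H}$, where $H=|p|^2/2+V(q)$. The Lie–Trotter splitting is
$$X_{n+1}=\Phi_h(q_n,\alpha p_n+\sigma_h\xi_n),\qquad \alpha=e^{-\gamma h},\quad \sigma_h^2=(1-\alpha^2)/\beta. \tag{2}$$
Here $X_n=(q_n,p_n)$, the $\xi_n$ are independent standard Gaussian vectors, and $\Phi_h$ is an integrator for $\dot q=p$, $\dot p=F(q)$. If $\mu_h$ is the invariant law of (2), the quantity of interest is
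$$e(\phi,h)=\mu_h(\phi)-\mu(\phi).$$

Bou-Rabee and Owhadi [5] bounded this error for variational integrators. Abdulle, Vilmart and Zygalakis [1, Theorem 3.1] showed that $e(\phi,h)=O(h^r)$, and identified the leading term, whenever the modified vector fields $f_j$ of $\Phi_h$ satisfy $\operatorname{div}(f_j\rho)=0$ for $1\le j<r$. They take $V\in C^\infty$ and assume that (2) is ergodic. Further expansions for smooth potentials are given in [17, 18], and superquadratic potentials are treated in [7].

The results we know of under limited smoothness concern low orders. Second order entropy bounds for the Verlet method are proved in [6] under regularity conditions on the Hessian. Chen, Chewi, Lu and Zhang [8] obtain second order Wasserstein accuracy for an exponential midpoint scheme, assuming only strong convexity and a Lipschitz force. An Euler-type scheme for kinetic equations with singular drift is analysed in [15].

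We treat all orders, for the Runge–Kutta–Nyström methods of Section 2.1. For real $s\ge2$, let $\mathcal V^s(L)$ be the set of potentials with Lipschitz gradient such that
$$|\nabla V(0)|+\|\nabla^2V\|_{C^{s-2}(\mathbb R^d)}\le L,\qquad q\cdot\nabla V(q)\ge |q|^2/L-L,$$
and put $\mathcal V^s=\bigcup_L\mathcal V^s(L)$. Here $C^0$ stands for $L^\infty$, and $C^{k+\theta}=C^{k,\theta}$ for $0<\theta\le1$. The potentials of [1] are those that lie in every $\mathcal V^s$.

Suppose that the method satisfies the conditions of [1], for all smooth potentials, up to order $r$ and no further. We prove that the supremum of the orders valid throughout $\mathcal V^s$ is
$$\min(r,\,2s-1).$$
For example, a fourth order method keeps its order for $s>5/2$ and loses it for $s<5/2$. For $s=2$, a third order method has bias $O(h^{3-\varepsilon})$, and no method of the class has an order above three.

The proof pairs the solution of a Poisson equation, as in [19], with the defect by which $\Phi_h$ fails to preserve $\rho$. High frequencies of $V$ enter this pairing only quadratically, which doubles the exponent. One more power of $h$ comes from a discrete form of velocity averaging [12].

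Section 2 contains the order conditions, notation and ergodicity. The upper bound is proved in Section 3 and the lower bound in Section 4.

## 2 Preliminaries

Throughout, $h$ is sufficiently small.

### 2.1 Deterministic integrators and order conditions

We consider explicit or implicit methods with fixed real coefficients,
$$Q_i=q+c_ihp+h^2\sum_{j=1}^Ja_{ij}F(Q_j),\qquad 
\Phi_h(q,p)=\Big(q+hp+h^2\sum_j\bar b_jF(Q_j),\ p+h\sum_jb_jF(Q_j)\Big), \tag{3}$$
where $\sum_jb_j=1$. This class contains all consistent Runge–Kutta methods, partitioned Runge–Kutta methods, and compositions of kicks and drifts.

The inverse map has the same structure. Put $c_0=a_{0j}=0$ and $\hat a_{ij}=a_{ij}+(1-c_i)b_j-\bar b_j$. Then $\Phi_h^{-1}(q,p)=(Q_0,\bar P)$, where
$$Q_i=q+(c_i-1)hp+h^2\sum_j\hat a_{ij}F(Q_j)\quad(0\le i\le J),\qquad \bar P=p-h\sum_jb_jF(Q_j). \tag{4}$$

For smooth $V$, backward error analysis [13, Chap. IX] gives vector fields $f_0=(p,F),f_1,f_2,\dots$ such that $\psi\circ\Phi_h=\exp(\sum_jh^{j+1}f_j\cdot\nabla)\psi$ as formal series. They are polynomials in $p$ and the derivatives of $V$. For $r\ge1$ we use the conditions of [1] in the form
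$$\operatorname{div}(f_je^{-\beta H})=0,\quad 1\le j<r,\qquad\text{for every smooth }V\text{ on }\mathbb R^d. \tag{5}$$
Every method of classical order $r$ satisfies (5). Taking adjoints in the formal series shows that, under (5), the image of $\rho$ under $\Phi_h$ satisfies
$$(\Phi_h)_\#\rho-\rho=-h^{r+1}\operatorname{div}(f_r\rho)+O(h^{r+2}) \tag{6}$$
pointwise, for smooth $V\in\mathcal V^2$.

### 2.2 Weighted norms and frequency decomposition

Put $m=s-1\ge1$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|g\|_\ell=\sup\langle x\rangle^{-\ell}|g(x)|$. We write $g=O_\sigma(A)$ if
$$\|g\|_{C^\sigma(B(x,1))}\le CA\langle x\rangle^\ell\qquad\text{for all }x.$$
The constants $c,C,\ell$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They do not depend on $h$, on time indices, on frequencies, or on $V\in\mathcal V^s(L)$. The test functions $\phi=O_s(1)$ form the space $C_P^s$, and $C_P^\infty=\bigcap_sC^s_P$.

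Fix a smooth radial function $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $\lambda\ge1$, let $S_\lambda$ be the Fourier multiplier in $q$ with symbol $\chi(\cdot/\lambda)$. Put $\Pi_1=S_1$ and $\Pi_\kappa=S_\kappa-S_{\kappa/2}$ for $\kappa=2,4,\dots$. A function *has frequency $\kappa$* if its Fourier transform in $q$ is supported in $\{\kappa/2\le|\cdot|\le2\kappa\}$.

We use two standard facts [2, Chap. 2]. Polynomial weights do not affect their proofs, because the convolution kernels are Schwartz functions.

* If $g=O_\sigma(A)$, then $\Pi_\kappa g$ and $g-S_\kappa g$ are $O_0(A\kappa^{-\sigma})$.
* If $g=O_0(A)$ has frequency $\kappa$, then $\partial_q^kg=O_0(A\kappa^k)$. Moreover, for each $N$,
$$g=\sum_{|\mathbf n|=N}\partial_q^{\mathbf n}g_{\mathbf n},\qquad g_{\mathbf n}=O_0(A\kappa^{-N}), \tag{7}$$
where each $g_{\mathbf n}$ is obtained from $g$ by a convolution in $q$.

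Here $\partial^k$ denotes any partial derivative of order $k$. For $V\in\mathcal V^s(L)$, the smooth potentials $V_\lambda=S_\lambda V$ lie in a common class $\mathcal V^s(L')$. The function $\dot V_\lambda=\lambda\partial_\lambda V_\lambda$ has frequency $\lambda$, and
$$|\partial^kV_\lambda|\lesssim\langle q\rangle(1+\lambda^{k-s})\ \ (k\ge1),\qquad |\partial^k\dot V_\lambda|\lesssim\lambda^{k-s}\ \ (k\ge0),\qquad |\partial^k(V-V_\lambda)|\lesssim\lambda^{k-s}\ \ (k\le1). \tag{8}$$
We put $\rho_\lambda=\rho\,e^{-\beta(V_\lambda-V)}$. The integrator and the modified fields for $V_\lambda$ are denoted by $\Phi_h^\lambda$ and $f_j^\lambda$.

### 2.3 Comparison with the force-free scheme, and ergodicity

Let $P$ be the transition operator of (2), and let $K=P^2$. Let $K_0$ be the operator $K$ for $F=0$. Put $D=K-K_0$ and $\nabla_h=(h\nabla_q,\nabla_p)$.

Two steps from $x$ with noise $\xi=(\xi_0,\xi_1)$ end at $X^1$, where
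$$X^\theta=X^0+\theta(h^2\Gamma^q,h\Gamma^p),\qquad 0\le\theta\le1.$$
Here $X^0$ is the force-free endpoint, and $\Gamma=(\Gamma^q,\Gamma^p)$ is a linear combination, with bounded coefficients, of the forces at the $2J$ stage points. These points solve a system
$$Q=q+O(h)p+O(h^{3/2})\xi+O(h^2)F(Q)$$
with constant coefficients. Hence $|\Gamma|\lesssim\langle x\rangle+h^{3/2}|\xi|$. Implicit differentiation gives, uniformly in $\xi$,
$$\|\nabla_x\Gamma\|_{C^{m-1}}\lesssim1,\qquad\|\nabla_p\Gamma\|_{C^{m-1}}\lesssim h,\qquad|\nabla_\xi\Gamma|\lesssim h^{3/2}. \tag{9}$$
For smooth $\psi$ we have
$$D\psi(x)=h\int_0^1\mathbb E\big[\Gamma\cdot(\nabla_h\psi)(X^\theta)\big]\,d\theta. \tag{10}$$

**Lemma 2.1.** *Let $t=2nh\le1$.*

*(i) If $n\ge1$ and $g=O_\sigma(A)$, then $\partial_q^j\partial_p^kK_0^ng=O_\sigma(At^{-(3j+k)/2})$, with the same weight $\ell$. In particular, $\nabla_h^kK_0^ng=O_\sigma(At^{-k/2})$.*

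*(ii) For $n\ge0$, $\ \|DK_0^ng\|_{\ell+1}\lesssim h^{1/2}(n+1)^{-1/2}\|g\|_\ell$.*

*Proof.* We have
$$K_0^ng(x)=\mathbb E\,g(q+\tau_np+Y^q,\ \alpha^{2n}p+Y^p),\qquad\tau_n=h\sum_{k=1}^{2n}\alpha^k\asymp t. \tag{11}$$
In each coordinate, $(Y^q,Y^p)$ is a sum of independent standard Gaussians multiplied by the vectors $\sigma_h\big(h(1+\dots+\alpha^k),\alpha^k\big)$, $0\le k<2n$. The determinant of the vectors with indices $j<k$ has modulus $\sigma_h^2h(\alpha^j+\dots+\alpha^{k-1})\asymp h^2(k-j)$. By the Cauchy–Binet formula, the covariance matrix has determinant $\asymp t^4$. Its diagonal entries are $\asymp t^3$ and $\asymp t$. So the covariance of $(t^{-3/2}Y^q,t^{-1/2}Y^p)$ is bounded above and below, and (i) follows by differentiating the Gaussian density.

For $n\ge1$, (ii) follows from (i) and (10). For $n=0$ we may assume $h^{1/2}\langle x\rangle\le1$, since otherwise the bound is trivial. The covariance estimate for two steps and (9) give $X^1(x,\xi)=X^0(x,\xi+z)$, with $|z|\lesssim h^{1/2}\langle x\rangle+h^2|\xi|$ and $|\nabla_\xi z|\lesssim h^2$. Let $\mathcal G$ be the standard Gaussian density. The bi-Lipschitz change of variables $\xi\mapsto\xi+z$ yields
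$$Dg(x)=\int g(X^1)\big[\mathcal G(\xi)-\mathcal G(\xi+z)\det(I+\nabla_\xi z)\big]\,d\xi .$$
The bracket is $O(h^{1/2}\langle x\rangle e^{-|\xi|^2/4})$, which proves (ii). ∎

Ergodicity uniform in $h$ is known for many discretizations of (1); see [9]. We include a proof that covers all methods (3).

**Lemma 2.2.** *Fix $L$ and an even $\ell\ge2$. For small $h$ and all $V\in\mathcal V^2(L)$, the chain (2) has a unique invariant law $\mu_h$, and*
$$|\mu_h(g)|\lesssim\|g\|_\ell,\qquad\|P^ng-\mu_h(g)\|_\ell\lesssim e^{-cnh}\|g\|_\ell. \tag{12}$$
*Time averages of such $g$ converge almost surely to $\mu_h(g)$, from every initial point. For fixed $\phi\in C^1_P$ and two potentials of this class with $\|F-\tilde F\|_\infty\le1$,*
$$|\mu_h(\phi)-\tilde\mu_h(\phi)|\lesssim\|F-\tilde F\|_\infty^{c}. \tag{13}$$

*Proof.* We use Harris' theorem in the following form [14]. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PU\le\theta U+C_1$, with $U\ge1$ and $\theta<1$. Suppose also that, for some $R>2C_1/(1-\theta)$ and $c_1>0$, we have $\|\mathcal P(x,\cdot)-\mathcal P(y,\cdot)\|_{TV}\le2-c_1$ whenever $U(x)+U(y)\le R$. Then $\mathcal P$ has a unique invariant law and converges to it geometrically in the $U$-weighted norm, with constants depending only on $\theta,C_1,R,c_1$.

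*Drift.* Let $\mathsf b=(p,F-\gamma p)$ and $\mathcal W=H-V(0)+\eta\,q\cdot p+C$. For small $\eta$ and large $C$, we have $1\le\mathcal W\asymp\langle x\rangle^2$ and $\mathsf b\cdot\nabla\mathcal W\le-c\mathcal W+C'$. Moreover,
$$X_1=x+h\mathsf b(x)+(0,\sigma_h\xi_0)+O(h^2\langle x\rangle+h^{3/2}|\xi_0|). \tag{14}$$
The function $U=\mathcal W^{\ell/2}$ has Hessian $O(\langle x\rangle^{\ell-2})$, so Taylor's formula gives $PU\le(1-ch)U+Ch$. This gives the drift condition for $P^n$, with the same constants for all $n\ge1/h$.

*Overlap.* Let $|g|\le1$, $|x|\le1$ and $t=2nh\le1$. The identity $K^n-K_0^n=\sum_{k<n}K^{n-1-k}DK_0^k$ and Lemma 2.1 give
$$|K^ng(x)-K_0^ng(0)|\lesssim t^{1/2}+|x|t^{-3/2}.$$
Take $t$ comparable to a small constant, and then a small open ball $\mathcal B$ around $0$. The laws $K^n(x,\cdot)$, $x\in\mathcal B$, are then at mutual distance at most $1$.

From any bounded set, the chain lies in $\mathcal B$ after $\lceil1/h\rceil$ steps with probability bounded below, uniformly in $V$ and small $h$. Suppose not. Then these probabilities tend to $0$ along a sequence with $h\to0$, convergent initial points and locally uniformly convergent forces. By (14) and Gronwall's lemma, the chains have the same limit in law as the Euler–Maruyama scheme, namely a solution of (1). This solution depends continuously on the driving path, and every smooth curve $q(\cdot)$ with the given initial data is produced by some path. Its law at time $1$ therefore charges $\mathcal B$, a contradiction.

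Harris' theorem now applies to $P^{\lceil1/h\rceil+2n}$ and gives (12). Convergence in total variation from every point implies positive Harris recurrence, and hence the law of large numbers [20, Chap. 17].

Finally, two chains started at $0$ with the same noise satisfy $|X_n-\tilde X_n|\lesssim e^{Cnh}\|F-\tilde F\|_\infty$. The left side of (13) is thus $\lesssim e^{-cnh}+e^{Cnh}\|F-\tilde F\|_\infty$. Optimizing over $n$ gives (13). ∎

## 3 Accuracy of the invariant measure for potentials of finite smoothness

Section 3.1 states the main theorem and deduces it from two estimates. These are proved in Sections 3.2 and 3.3.

### 3.1 Order $r$ with half the derivatives

**Theorem 3.1.** *Let the method (3) satisfy (5). Let $s\ge2$, $L\ge1$, $\phi\in C_P^s$ and $\varepsilon>0$. There are $h_0,C>0$ such that, for all $V\in\mathcal V^s(L)$ and $h\le h_0$, the splitting (2) is ergodic in the sense of Lemma 2.2 and*
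$$|e(\phi,h)|\le C\big(h^r+h^{2s-1-\varepsilon}\big). \tag{15}$$
*If $s>(r+1)/2$, then for each such $V$ the following limit exists, and*
$$e(\phi,h)=-h^r\lim_{\lambda\to\infty}\int\bar u\,\operatorname{div}(f_r^\lambda\rho_\lambda)\,dx+o(h^r). \tag{16}$$
*Here $\bar u(x)=\int_0^\infty\big(\mathbb E_x\phi(X(t))-\mu(\phi)\big)dt$, where $X(t)$ solves (1).*

Define
$$u=h\sum_{n\ge0}P^n\big(\phi-\mu_h(\phi)\big),\qquad\nu=(\Phi_h)_\#\rho-\rho,\qquad\nu_\lambda=(\Phi_h^\lambda)_\#\rho_\lambda-\rho_\lambda .$$
By (12), $u=O_0(1)$ and $(I-P)u=h(\phi-\mu_h(\phi))$. The stochastic substep preserves $\mu$, so integration against $\mu$ gives
$$h\,e(\phi,h)=\int u\,\nu\,dx. \tag{17}$$

The first estimate says that, at frequencies below $1/h$ and after averaging in $p$, the function $u$ is almost as smooth as $V$.

**Proposition 3.2.** *Let $V\in\mathcal V^s(L)$ be smooth, $\phi\in C_P^s$ and $\varepsilon>0$. For dyadic $2\le\kappa\le h^{-5}$,*
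$$u-S_\kappa u=O_0(\kappa^{-m+\varepsilon}),\qquad\Pi_\kappa u=v_\kappa+\operatorname{div}_p\tilde v_\kappa,$$
*where $v_\kappa=O_0((1+h\kappa)\kappa^{-s+\varepsilon})$ and $\tilde v_\kappa=O_0(\kappa^{-s+\varepsilon})$ have frequency $\kappa$.*

The second estimate concerns the defect. Put $\omega(\tau)=\min(\tau^{r+1},\tau^2)$ and $N_s=\lceil s\rceil$.

**Proposition 3.3.** *Assume (5), and let $V\in\mathcal V^s(L)$ and $\lambda\ge1$.*

*(a) For $l=0,1$,*
$$|\nu_\lambda|\lesssim\min(1,h\lambda)^{r+1}e^{-c|x|^2},\qquad|\partial_q^{N_s}\partial_p^l\nu_\lambda|\lesssim\lambda^{N_s-s}\omega(h\lambda)(1+h\lambda)^le^{-c|x|^2}.$$

*(b) Fix $\delta>0$. If $\partial_q^k\psi=O_0(A\kappa^k)$ for every $k\ge0$, and $\lambda\ge\kappa^{1+\delta}\ge1$, then*
$$\Big|\int\psi\,\lambda\partial_\lambda\nu_\lambda\,dx\Big|\lesssim A\lambda^{-2s}\omega(h\lambda)(1+h\lambda)^2 .$$

*Proof of Theorem 3.1.* Let $\Lambda=h^{-M_0}$, where $M_0$ is a large constant. By (8) and (13), replacing $V$ by $V_\Lambda$ changes $e(\phi,h)$ by $O(h^{2s})$. We make this replacement. The potential is then smooth, and $\nu_\lambda=\nu$ for $\lambda\ge2\Lambda$.

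Fix $\delta>0$ so small that $\delta'=(r+4)\delta<\min(1,\varepsilon)$. If $2s>r+1$, require also $\delta'<2s-r-1$. We use Proposition 3.2 with $\delta$ in place of $\varepsilon$.

Let $\kappa_*$ be the largest power of two not exceeding $h^{-5}$. Since $m\ge1$ and $\delta<1/5$,
$$\Big|\int(u-S_{\kappa_*}u)\,\nu\Big|\lesssim h^{5(m-\delta)}\le h^{2s}.$$
It remains to estimate the contribution to (17) of each block $\Pi_\kappa u=O_0(\kappa^{-m+\delta})$ with $\kappa\le\kappa_*$. For this block we split $\nu=\nu_{\kappa^{1+\delta}}+(\nu-\nu_{\kappa^{1+\delta}})$.

Apply (7) with $N=N_s$ to $v_\kappa$ and $\tilde v_\kappa$, and integrate by parts. We have $\omega(y\tau)\le y^{r+1}\omega(\tau)$ for $y\ge1$, so Proposition 3.3(a) gives
$$\Big|\int\Pi_\kappa u\ \nu_\lambda\Big|\lesssim\kappa^{-2s+\delta'}\omega(h\kappa)(1+h\kappa),\qquad1\le\lambda\le\kappa^{1+\delta}. \tag{18}$$
For $\kappa=1$, this follows directly from the bound on $|\nu_1|$. The right side of (18) is $\lesssim h^{r+1}\kappa^{r+1-2s+\delta'}$ for $\kappa\le1/h$. It is $\lesssim h^3\kappa^{3-2s+\delta'}$ for $\kappa>1/h$, and these latter terms sum to $O(h^{2s-\delta'})$.

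Next, let $R\ge\kappa^{1+\delta}$. Integrating Proposition 3.3(b) over $R\le\lambda\le2\Lambda$ and using $2s\ge4$, we get
$$\Big|\int\Pi_\kappa u\,(\nu-\nu_R)\Big|\lesssim\kappa^{-m+\delta}\Big(h^{r+1}\int_{\min(R,1/h)}^{1/h}\lambda^{r-2s}d\lambda+h^{2s}\log\frac1h\Big). \tag{19}$$
Sum (18) and (19) over dyadic $\kappa$, with $\lambda=R=\kappa^{1+\delta}$. The total is $O(h^{r+1})$ if $2s>r+1$, and $O(h^{2s-\delta'})$ otherwise. With (17), this proves (15).

Now let $2s>r+1$ and fix $R\ge1$. For the blocks with $\kappa^{1+\delta}\le R$, use (19). For the other blocks, use (19) at $\kappa^{1+\delta}$, and (18) at both $\kappa^{1+\delta}$ and $R$. This gives
$$\Big|\int u\,(\nu-\nu_R)\Big|\lesssim h^{r+1}R^{-c}+h^{2s-\delta'}.$$

Let $h\to0$. The chain converges in law to (1) with bounded moments, and $\mu_h(\phi)\to\mu(\phi)$. Hence (12) and dominated convergence give $u\to\bar u$ pointwise. Also $(V_\Lambda)_R=V_R$ once $\Lambda\ge2R$, and the normalizing constant for $V_\Lambda$ converges to that for $V$. By (6) and the first bound in Proposition 3.3(a),
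$$h^{-r-1}\int u\,\nu_R\ \longrightarrow\ E_R:=-\int\bar u\operatorname{div}(f_r^R\rho_R),$$
where $E_R$ refers to the original potential. Thus $\limsup_{h\to0}|h^{-r}e(\phi,h)-E_R|\lesssim R^{-c}$. It follows that $E_R$ converges as $R\to\infty$ and that (16) holds. ∎

**Remark 3.4.** The bound (15) also holds if the two substeps of (2) are exchanged, or if $\Phi_h$ is placed between two stochastic half steps. In both cases the error equals $e(\phi_h,h)$, where $\phi_h$ is the average of $\phi$ over a stochastic substep. These functions are bounded in $C_P^s$ uniformly in $h$.

**Relation with the results of [1].** If $V$ lies in every $\mathcal V^s$, the coefficient in (16) is the one found in [1]. That paper allows more general integrators, imposes the order conditions on a single potential, and obtains the remainder $O(h^{r+1})$. For the methods (3), Theorem 3.1 drops the ergodicity hypothesis and replaces infinite smoothness by $s\ge2$, $s>(r+1)/2$. In this range the field $f_r$, which involves $r+1$ derivatives of $V$, need not exist as a function.

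### 3.2 Velocity averaging for the discrete Poisson equation

We use a truncated parametrix expansion around the force-free scheme; see [16] for this technique applied to the Euler scheme. The last derivative is gained from the commutator of $\nabla_p$ with free transport, in the spirit of [4].

*Proof of Proposition 3.2.* Put $\hat\phi=(I+P)(\phi-\mu_h(\phi))$ and $G=\hat\phi+h^{-1}Du$. Since $(I-K)u=h\hat\phi$, we have $u=K_0u+hG$. For every integer $N\ge1$ with $T=2Nh\le1$, it follows that
$$u=h\sum_{n<N}K_0^nG+K_0^Nu,\qquad G=G_0+\mathcal TG, \tag{20}$$
where $G_0=\hat\phi+h^{-1}DK_0^Nu$ and $\mathcal T=\sum_{n<N}DK_0^n$. By Lemma 2.1(ii),
$$\|\mathcal Tg\|_{\ell+1}\lesssim T^{1/2}\|g\|_\ell. \tag{21}$$

*Step 1: $G=O_0(1)$.* Choose $\ell$ with $\|u\|_\ell+\|\hat\phi\|_\ell\lesssim1$. Then $\|G\|_\ell\lesssim h^{-1}$. By (20), (21) and Lemma 2.1(ii),
$$|G(x)|\lesssim T^{-1/2}\langle x\rangle^{\ell+1}+T^{1/2}\langle x\rangle^{\ell+3}\|G\|_{\ell+2}.$$
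Since $G$ does not depend on $T$, we may choose $T$ according to $x$. Let $c_*$ be a small constant. If $2h\le c_*\langle x\rangle^{-2}$, take $T$ between $\frac12c_*\langle x\rangle^{-2}$ and $c_*\langle x\rangle^{-2}$. Otherwise, use $h^{-1}\lesssim\langle x\rangle^2$. Together these cases give $\|G\|_{\ell+2}\le C+\frac12\|G\|_{\ell+2}$, which proves the claim.

*Step 2: a regularity class preserved by $\mathcal T$.* Fix $0<\delta\le1/10$. Call a smooth function $g$ *admissible of size $A$* if
$$g=O_m(A),\qquad\nabla_pg=O_{m-\delta}(A)+O_{m-1}(hA).$$
By (9), composition with $X^\theta$ and multiplication by $\Gamma$ preserve $O_\sigma$ bounds for $0\le\sigma\le m$. The constants grow polynomially in $\xi$, which is harmless under the expectation. Also, the derivatives in $p$ of the two components of $X^\theta$ are $\tau_1I+O_{m-1}(h^3)$ and $\alpha^2I+O_{m-1}(h^2)$, where $\tau_1=O(h)$.

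It follows that $\nabla_pKg=\alpha^2K\nabla_pg+O_{m-1}(hA)$ when $g=O_m(A)$. Hence $K$ preserves admissibility, up to a constant factor in the size. The same computation applies to $K_0$ and $P$, so $D$ also preserves admissibility and $\hat\phi$ is admissible of size $1$.

Now suppose that $\nabla_h\psi=O_m(A_1)$ and $\nabla_h^2\psi=O_{m-\delta}(A_2)$. Then $h^{-1}D\psi=O_m(A_1)$ by (10). Differentiate (10) in $p$. A derivative falling on $\Gamma$ contributes $O_{m-1}(hA_1)$ to $h^{-1}\nabla_pD\psi$. A derivative falling on $(\nabla_h\psi)(X^\theta)$ contributes $O_{m-\delta}(A_2)+O_{m-1}(h^2A_2)$. Therefore
$$h^{-1}D\psi\ \text{ is admissible of size }A_1+A_2. \tag{22}$$

Let $g=O_m(A)$, $n\ge1$ and $t=2nh\le1$. Lemma 2.1(i) gives $\nabla_hK_0^ng=O_m(At^{-1/2})$ and $\nabla_h^2K_0^ng=O_m(At^{-1})$. Moving one derivative onto $g$ in (11) also gives $\nabla_h^2K_0^ng=O_{m-1}(At^{-1/2})$. By interpolation of Hölder norms,
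$$\nabla_h^2K_0^ng=O_{m-\delta}(At^{-1+\delta/2}).$$
Since $h\sum_{1\le n<N}(nh)^{-1+\delta/2}\lesssim1$, statement (22) controls the terms $n\ge1$ of $\mathcal Tg$. The term $n=0$ is $Dg$. Thus $\mathcal T$ preserves admissibility, uniformly in $T$.

*Step 3: truncation.* Given $\kappa\le h^{-5}$, choose $T\asymp\kappa^{-\delta}$ and put $A=T^{-3(m+3)/2}$. Lemma 2.1(i) gives $K_0^Nu=O_{m+2}(A)$, so $G_0$ is admissible of size $A$ by (22).

Fix an integer $k_0\ge2s/\delta$ and put $G^\flat=\sum_{k<k_0}\mathcal T^kG_0$. By Step 2, $G^\flat$ is admissible of size $A$. By Step 1 and (21), $G-G^\flat=\mathcal T^{k_0}G=O_0(\kappa^{-s})$. Hence
$$u=h\sum_{n<N}K_0^nG^\flat+O_{m+2}(A)+O_0(\kappa^{-s}). \tag{23}$$
The sum is $O_m(A)$, so $u-S_\kappa u=O_0(A\kappa^{-m})$.

*Step 4: averaging.* Apply $\Pi_\kappa$ to (23); it commutes with $K_0$. The last two terms contribute $O_0(A\kappa^{-s})$. The terms of the sum with $nh\le1/\kappa$ contribute
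$$O_0\big(A(h+\kappa^{-1})\kappa^{-m}\big)=O_0\big(A(1+h\kappa)\kappa^{-s}\big).$$

For the remaining terms, use (7) to write $\Pi_\kappa G^\flat=\operatorname{div}_q\tilde g$, where $\tilde g$ has frequency $\kappa$. Admissibility gives
$$\tilde g=O_0(A\kappa^{-s}),\qquad\nabla_p\tilde g=O_0\big(A(1+h\kappa)\kappa^{-s+\delta}\big).$$
Differentiating (11) in $p$ yields
$$K_0^n\operatorname{div}_q\tilde g=\tau_n^{-1}\big(\operatorname{div}_pK_0^n\tilde g-\alpha^{2n}K_0^n\operatorname{div}_p\tilde g\big).$$
Over the indices $n<N$ with $nh>1/\kappa$, we have $\sum h/\tau_n\lesssim\log(2\kappa)$. Put $\tilde v_\kappa=\sum(h/\tau_n)K_0^n\tilde g$, summed over these indices, and $v_\kappa=\Pi_\kappa u-\operatorname{div}_p\tilde v_\kappa$. All the stated bounds follow once $\delta$ is so small that $A\kappa^\delta\log(2\kappa)\lesssim\kappa^\varepsilon$. ∎

### 3.3 High frequencies enter the defect quadratically

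*Proof of Proposition 3.3.* We use (4) for the potential $V_\lambda$. Let $B=(h^2\nabla^2V_\lambda(Q_j))_j$, so that $B=O(h^2)$. Implicit differentiation shows that $\partial_qQ_i$ and $h^{-1}\partial_pQ_i$ are fixed smooth functions of $B$, with $\partial_qQ_i=I$ at $B=0$. The Jacobian determinant of the inverse map is also a fixed smooth function $\mathcal J(B)$, as one sees in the variables $(q,hp)$. Thus
$$\varrho:=(\Phi_h^\lambda)_\#\rho_\lambda=\rho_\lambda(Q_0,\bar P)\,\mathcal J(B),\qquad\nu_\lambda=\varrho-\varrho|_{h=0}.$$
Since $|(Q_0,\bar P)-x|\lesssim h\langle x\rangle$, we have $\rho_\lambda(Q_0,\bar P)\lesssim e^{-c|x|^2}$.

A *factor of type $(k,j)$* is an expression
$$\lambda^{-k}h^j(\partial^{k+j}V_\lambda)(Q_i),\qquad k\ge0,\quad0\le j\le2,\quad k+j\ge1.$$
A *monomial* is a product of $\rho_\lambda(Q_0,\bar P)$, a fixed smooth function of $B$, components of $p$, and factors. Its *weight* is the sum of the indices $k$ of its factors.

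Put $\vartheta=\max(1,h\lambda)^2\lambda^{-s}$, so that $\lambda^{-s}\le\vartheta\le1$. By (8), a factor of type $(k,j)$ is $\lesssim\langle x\rangle\max(\lambda^{-k},\vartheta)$. Therefore
$$\text{every monomial is }O(e^{-c|x|^2}),\quad\text{and every monomial of weight}\ge s\text{ is }O(\vartheta e^{-c|x|^2}). \tag{24}$$

The entries of $B$ are factors of type $(0,2)$, and $\bar P-p$ is a combination of factors of type $(0,1)$. The derivative $\partial_hQ_i$ is a combination of components of $p$ and factors of type $(0,1)$, with coefficients that are smooth functions of $B$. The chain rule now gives three rules.

* The operator $\lambda^{-1}\partial_q$ turns a monomial into a finite sum of monomials whose weight is larger by one.
* The operator $\partial_p$ turns it into a finite sum of monomials of no smaller weight, with coefficients $1$ or $h\lambda$.
* The operator $\lambda^{-1}\partial_h$ turns it into a finite sum of monomials of no smaller weight. Indeed, type $(k,j)$ becomes $(k+1,j-1)$ if the derivative falls on $h^j$, and $(k+1,j)$ if it falls on $Q_i$.

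By (6), applied to $V_\lambda$,
$$\nu_\lambda=\frac1{r!}\int_0^h(h-h')^r\,\partial_h^{r+1}\varrho\big|_{h'}\,dh'. \tag{25}$$
When $h\lambda\le1$, we use (25), which supplies the factor $(h\lambda)^{r+1}$. When $h\lambda>1$, we estimate $\varrho$ and $\varrho|_{h=0}$ separately. Apply the derivatives in $h$ first, then those in $q$, and then that in $p$. The three rules and (24) give (a).

For (b), note that $\lambda\partial_\lambda Q_i$ is a combination of the terms $h^2\nabla\dot V_\lambda(Q_j)$, with coefficients that are smooth functions of $B$. Hence $\lambda\partial_\lambda\varrho$ is a finite sum of terms $Z(Q_i)\mathcal M$, where $\mathcal M$ is a monomial and
$$Z=\lambda^{-k}h^j\partial^{k+j}\dot V_\lambda,\qquad k\ge-1,\quad0\le j\le2,\quad k+j\ge0 .$$
As in the third rule, $\lambda^{-1}\partial_h$ preserves sums of this form. Each $Z$ has frequency $\lambda$, and $\|Z\|_\infty\lesssim\vartheta$ by (8).

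By (7), $Z=\sum_{|\mathbf n|=N}(\lambda^{-1}\partial)^{\mathbf n}Z_{\mathbf n}$ with $\|Z_{\mathbf n}\|_\infty\lesssim\vartheta$. For any function $g$ of $q$,
$$(\nabla g)(Q_i)=(\partial_qQ_i)^{-T}\,\nabla_q[g(Q_i)],$$
and the matrix is a smooth function of $B$. Integrate by parts $N$ times in $q$. Then $\int\psi Z(Q_i)\mathcal M$ becomes a finite sum of integrals
$$\int Z_{\mathbf n}(Q_i)\,\mathcal M'\,(\lambda^{-1}\partial_q)^k\psi\,dx,\qquad\text{with }\mathcal M'\text{ of weight at least }N-k.$$
If $N-k\ge s$, such an integral is $O(A\vartheta^2)$ by (24). Otherwise it is $O(A\vartheta(\kappa/\lambda)^{N-s})$. Since $\kappa/\lambda\le\lambda^{-\delta/(1+\delta)}$, this is also $O(A\vartheta^2)$ for a sufficiently large fixed $N$.

For $h\lambda>1$, this proves (b). For $h\lambda\le1$, differentiate (25) in $\lambda$ and apply the same estimate to $(\lambda^{-1}\partial_h)^{r+1}\lambda\partial_\lambda\varrho$. The result is $O(A(h\lambda)^{r+1}\lambda^{-2s})$, as required. ∎

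## 4 Sharpness for perturbed quadratic potentials

We now show that the second exponent in (15) is optimal. A force that oscillates faster than the scheme can resolve acts as additional noise and heats the system. A related energy drift caused by insufficient smoothness was observed in [11]. Oscillatory potentials and lacunary series are used for other lower bounds in [8] and [10].

**Theorem 4.1.** *For every method (3), every $s\ge2$ and every $\varepsilon>0$, there is $V\in\mathcal V^s$ with $\frac12I\le\nabla^2V\le\frac32I$ such that*
$$\limsup_{h\to0}\,h^{-(2s-1+\varepsilon)}\,|e(q_1^2,h)|=\infty,$$
*where $q_1$ is the first coordinate of $q$.*

It suffices to treat $d=1$, since independent harmonic coordinates can be added. We take
$$F(q)=-q+a\,w(q),\qquad w=\sum_kw_k\cos(\lambda_kq+\theta_k),\qquad\lambda_k\ge1,\quad\sum_k|w_k|\lambda_k^{s-1}\le1. \tag{26}$$
For real $|a|\le1/2$, these potentials lie in a common class $\mathcal V^s(L)$ and satisfy the stated Hessian bounds. We write $e_h(aw)$ for $e(q^2,h)$.

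For $a=0$, the chain is linear and Gaussian; we call it the harmonic chain. Its matrix is
$$M=I+h\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}+O(h^2),\qquad\text{so that }\ \|M^n\|\lesssim e^{-cnh}.$$

### 4.1 Dependence on the amplitude

**Lemma 4.2.** *There are $a_0\in(0,1/2]$ and $C_0$ with the following property. For small $h$ and every finite sum $w$ in (26) with all $\lambda_k\le h^{-5/4}$, the function $a\mapsto e_h(aw)$ extends holomorphically to $|a|<a_0$, with modulus at most $C_0$.*

*Proof.* Let $\tilde K_a$ be the two-step operator. For $t=2nh$, the scaled covariance of the harmonic chain differs by $O(t)$ from the one in Lemma 2.1. The proof of Lemma 2.1(i) therefore applies to $\tilde K_0$ for $t$ below a small constant. For later times, use $\nabla\tilde K_0^kg=(M^{2k})^T\tilde K_0^k\nabla g$. In the weighted norm with $\ell=2$, this gives
$$\|\nabla_h\tilde K_0^ng\|_2\lesssim(nh)^{-1/2}e^{-cnh}\|g\|_2,\qquad n\ge1. \tag{27}$$

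Write two harmonic steps as $M^2x+\Sigma\xi$. The two rows of $\Sigma$ are $O(h^{3/2})$ and $O(h^{1/2})$. As in Lemma 2.1, two perturbed steps give $M^2x+\Sigma(\xi+z)$, where $z$ is $ah^{1/2}$ times a bounded linear combination of values $w(Q)$. The stage points solve
$$Q=(\text{a real linear function of }x)+O(h^{3/2})\xi+a\,O(h^2)\,w(Q).$$

On the strip $|\operatorname{Im}Q|\le h^{5/4}$ we have $|w|,|w'|\le2$. By the contraction principle, $z$ is holomorphic for $|a|<1$ and $|\operatorname{Im}\xi|<2$, and $z=O(|a|h^{1/2})$ there. By Cauchy's estimates and a second contraction, the equation $\xi+z=\zeta$ has a holomorphic solution $\xi=\zeta+O(|a|h^{1/2})$ for $|\operatorname{Im}\zeta|<1$. Put
$$k_a(x,\zeta)=e^{(\zeta\cdot\zeta-\xi\cdot\xi)/2}\det(\partial\xi/\partial\zeta)-1 .$$
Then $|k_a|\lesssim|a|h^{1/2}e^{|\zeta|}$ for real $\zeta$. For real $a$ and standard Gaussian $\zeta$, a change of variables gives $\mathbb Ek_a=0$ and
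$$(\tilde K_a-\tilde K_0)g(x)=\mathbb E\big[k_a(x,\zeta)\big(g(M^2x+\Sigma\zeta)-g(M^2x)\big)\big].$$

This formula extends holomorphically in $a$. By (27), the operator $\mathcal T_a=\sum_{n\ge0}(\tilde K_a-\tilde K_0)\tilde K_0^n$ is holomorphic, with norm
$$\lesssim|a|\Big(h^{1/2}+h\sum_{n\ge1}(nh)^{-1/2}e^{-cnh}\Big)\lesssim|a|.$$
Let $\mu_h^a$ be the invariant law for real $a$. Invariance and telescoping give $\mu_h^a\mathcal T_a=\mu_h^a-\mu_h^0$. Hence $\mu_h^a=\mu_h^0(I-\mathcal T_a)^{-1}$ for small $|a|$, which provides the extension of $\mu_h^a(q^2)$. The exact Gibbs average also extends boundedly, because $w$ has a primitive bounded by $1$. ∎

**Lemma 4.3.** *The coefficient $\mathcal Q_h(w)$ of $a^2$ in $e_h(aw)$ is a quadratic form on finite trigonometric sums $w$. Let $0<\delta<1/4$ and $\lambda=h^{-1-\delta}$. For every small $h$ there is $\theta$ such that $\mathcal Q_h(\cos(\lambda\,\cdot+\theta))\ge ch$.*

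*Proof.* Index the stages by $\iota=(n,i)$, with $n\in\mathbb Z$, and put $t_\iota=(n+c_i)h$. Regard the values $aw(Q_\iota)$ as inputs to the harmonic chain. The stage points of the stationary chain and its position $q_0$ at time $0$ then satisfy
$$Q_\iota=Y_\iota+a\sum_{\iota'}R_{\iota\iota'}w(Q_{\iota'}),\qquad q_0=Y+a\sum_\iota R_\iota w(Q_\iota). \tag{28}$$
Here $Y_\iota$ and $Y$ are the corresponding centred Gaussian variables for $a=0$, and the coefficients $R$ are deterministic.

A unit input at stage $(n,i)$ changes $X_{n+1}$ by $(0,hb_i)+O(h^2)$. This change is then propagated by $M$. Consequently:

* $R_{\iota\iota'}=0$ for $n'>n$, and $|R_{\iota\iota'}|\lesssim he^{-c(n-n')h}$ otherwise. If $n-n'$ is bounded, then $R_{\iota\iota'}=O(h^2)$.
* $R_\iota=0$ for $n\ge0$, and $|R_\iota|\lesssim he^{-c|n|h}$ otherwise. For $-1\le nh<0$, we have $R_\iota=h\big(b_i|n|h+O(n^2h^2+h)\big)$.

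For small $a$, the first equation in (28) is a contraction for $(Q_\iota-Y_\iota)$ in $\ell^\infty$. Its solution is adapted and stationary, so it does describe the invariant law. Expanding in $a$, the coefficient of $a^2$ in $\mathbb Eq_0^2$ is
$$\mathbb E\Big[\Big(\sum_\iota R_\iota w(Y_\iota)\Big)^2+2Y\sum_{\iota,\iota'}R_\iota R_{\iota\iota'}w'(Y_\iota)w(Y_{\iota'})\Big].$$
The exact average contributes a bounded quadratic form in the primitive of $w$. This proves the first assertion.

Put $v_{\iota\iota'}=\operatorname{Var}(Y_\iota-Y_{\iota'})$. Gaussian integration shows that the mean of $\mathcal Q_h(\cos(\lambda\,\cdot+\theta))$ over $\theta\in[0,2\pi]$ equals
$$\sum_{\iota,\iota'}\Big(\tfrac12R_\iota R_{\iota'}-\lambda^2R_\iota R_{\iota\iota'}\operatorname{Cov}(Y,Y_\iota-Y_{\iota'})\Big)e^{-\lambda^2v_{\iota\iota'}/2}+O(\lambda^{-2}). \tag{29}$$
Let $t=(|n-n'|+1)h$. For $t\le1$ we have, in $L^2$,
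$$Y_\iota-Y_{\iota'}=(t_\iota-t_{\iota'})p_n+O(t^{3/2}),$$
where the harmonic momentum $p_n$ has variance $\asymp1$.

Suppose that $t_\iota\ne t_{\iota'}$. There are finitely many $c_i$, so $|t_\iota-t_{\iota'}|\gtrsim t$. Hence $v_{\iota\iota'}\gtrsim h^2$ when $t$ is below a small constant. For larger $t$, the noise between the two stages gives $v_{\iota\iota'}\gtrsim1$. These pairs contribute $O(\lambda^2e^{-ch^{-2\delta}})$ to (29).

Suppose that $t_\iota=t_{\iota'}$. Then $n-n'$ is bounded and $v_{\iota\iota'}\lesssim h^3$. The exponential is $1+o(1)$, and the covariance terms sum to $O(\lambda^2h^{7/2})=o(h)$. So (29) equals
$$\frac12\sum_\tau\Big(\sum_{t_\iota=\tau}R_\iota\Big)^2+o(h),$$
where $\tau$ runs over the distinct stage times.

Since $\sum_ib_i=1$, the sum of the $R_\iota$ with $-t_*\le t_\iota<0$ is $t_*^2/2+O(t_*^3+h)$. This is bounded below for a small fixed $t_*$. The interval $[-t_*,0)$ contains $O(1/h)$ stage times, so the Cauchy–Schwarz inequality bounds (29) below by $ch$. ∎

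### 4.2 Construction of the potential

*Proof of Theorem 4.1.* Choose $0<\delta<1/4$ with $(2s+1)\delta<\varepsilon$, and put $\bar r=2s-1+2s\delta$. We construct stepsizes $h_j\downarrow0$ and finite sums $w^{(j)}$, starting from $w^{(0)}=0$.

Given a small $h_j$, put $\lambda_j=h_j^{-1-\delta}$ and $y_j=2^{-j}\lambda_j^{1-s}\cos(\lambda_jq+\theta_j)$, with $\theta_j$ from Lemma 4.3. If $h_j$ is small enough, then
$$\mathcal Q_{h_j}(y_j)\ge c\,4^{-j}h_j^{\bar r-2\delta}\ge2h_j^{\bar r}.$$
Every quadratic form satisfies $\mathcal Q(w+y)+\mathcal Q(w-y)-2\mathcal Q(w)=2\mathcal Q(y)$. We can therefore choose $w^{(j)}$ among $w^{(j-1)}$ and $w^{(j-1)}\pm y_j$ so that
$$|\mathcal Q_{h_j}(w^{(j)})|\ge h_j^{\bar r}.$$
The limit $w=\lim w^{(j)}$ satisfies (26). By (13), and by continuity of Gibbs averages under bounded perturbations of $V$, we may let $h_j$ decrease so fast that
$$|e_{h_j}(aw)-e_{h_j}(aw^{(j)})|\le h_j^{\bar r+1}\qquad\text{for real }|a|\le1/2 .$$

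Put $\eta=a_0\,9^{-(\bar r+1)/\delta}$ and $N_j=\lceil\delta\log_9(1/h_j)\rceil$. Let $\pi_j$ be the Taylor polynomial of degree $N_j$ of $a\mapsto e_{h_j}(aw^{(j)})$ at $0$. By Lemma 4.2,
$$|e_{h_j}(aw)-\pi_j(a)|\lesssim h_j^{\bar r+1}\qquad\text{on }[-\eta,\eta]. \tag{30}$$

For a polynomial $\pi$ of degree at most $N$ and a set $E\subset[-\eta,\eta]$ of measure at least $\eta$, the Markov and Remez inequalities [3, Sect. 5.1] give
$$|\pi''(0)|\le\eta^{-2}N^4\sup_{[-\eta,\eta]}|\pi|\le\eta^{-2}N^48^N\sup_E|\pi|.$$
Here $|\pi_j''(0)|\ge2h_j^{\bar r}$ and $N_j^48^{N_j}\lesssim h_j^{-\delta}$. Hence there is $c>0$ such that every set
$$\{a\in[-\eta,\eta]:\ |\pi_j(a)|\ge ch_j^{\bar r+\delta}\}$$
has measure at least $\eta$. Some $a$ belongs to infinitely many of these sets. For this $a$, estimate (30) gives $|e_{h_j}(aw)|\gtrsim h_j^{\bar r+\delta}$ for infinitely many $j$. Since $\bar r+\delta<2s-1+\varepsilon$, the theorem follows. ∎

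**Corollary 4.4.** *For a method (3), let $r_*\in\{1,2,\dots,\infty\}$ be the supremum of the integers $r$ for which (5) holds. Let $s\ge2$. The supremum of the exponents $\sigma$ such that $e(\phi,h)=O(h^\sigma)$ for every $V\in\mathcal V^s$ and every $\phi\in C_P^\infty$ equals $\min(r_*,2s-1)$.*

*Proof.* By Theorems 3.1 and 4.1, it remains to exclude $\sigma>r_*$ when $r_*$ is finite. In that case $\operatorname{div}(f_{r_*}e^{-\beta H})$ is nonzero at some point, for some smooth $V$. This is a local property, so we may assume that $V=|q|^2/2$ outside a compact set.

Choose $\psi\in C_c^\infty$ with $\int\psi\operatorname{div}(f_{r_*}\rho)\ne0$. Put $\phi=-\mathcal L\psi$, where $\mathcal L$ is the generator of (1). Then $\bar u=\psi-\mu(\psi)$. The potential lies in every class $\mathcal V^{s'}$, so (16) applies with $r=r_*$, and its leading coefficient is nonzero. ∎

## 5 Conclusion

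For Runge–Kutta–Nyström methods and dissipative, globally Lipschitz forces, two quantities determine the order of the Lie–Trotter splitting for the invariant measure on $\mathcal V^s$. The conditions of [1] give the algebraic limit $r$, and the smoothness of the potential gives the limit $2s-1$. For $r\ge3$, the regularity threshold is therefore $s=(r+1)/2$. We do not decide whether order $r$ holds at the threshold itself, and we have not tracked the dependence of the constants on the dimension or the friction.
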